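\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{{\cal H}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}

\title{Penalty term-based dynamical systems beyond the Attouch--Czarnecki
condition: a necessary and sufficient criterion for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine the step sizes and nondecreasing
penalty parameters for which the forward-backward penalty dynamical system
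solves every convex problem having a Lagrange multiplier, when the penalty is a
function of the distance to the constraint set or of another convex residual.
The necessary and sufficient condition for weak ergodic convergence is the
weak-$L^1$ version of the Attouch--Czarnecki integrability condition. The
trajectories themselves then converge in finite dimension, and they converge
weakly under the usual growth restriction on the penalty parameter. In discrete
time, Passty's algorithm with nonsummable steps $\lambda_n\downarrow0$ converges
ergodically for all such convex problems if and only if
$\lambda_n=O(n^{-1/2})$. For $\lambda_n=c/\sqrt n$ its iterates converge weakly
and its multiplier estimates converge strongly. The latter can fail for every
square summable choice of nonincreasing steps.\vspace{1ex}

\noindent\textbf{Key Words.} dynamical systems, Lyapunov analysis, penalty
schemes, Attouch--Czarnecki condition, Passty's algorithm, Lagrange
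multipliers\vspace{1ex}

\noindent\textbf{AMS subject classification.} 34G25, 47J25, 47H05, 90C25

\section{Introduction and preliminaries}\label{sec1}

The subject of this paper is the penalty approach to constrained variational
inequalities
\begin{equation}\label{vi}
0\in Ax+Dx+N_C(x),
\end{equation}
where $A$ is maximally monotone on a real Hilbert space $\HH$, $D$ is
$\eta$-cocoercive and $C$ is the set of zeros of a $\mu$-cocoercive operator
$B$. Bo\c{t} and Csetnek \cite{bc} attached to \eqref{vi} the system
\begin{equation}\label{sys}
\dot x(t)+x(t)=J_{\lambda(t)A}\Big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\Big),
\qquad x(0)=x_0,
\end{equation}
and proved that the averages
$$\tilde x(t)=\frac1{\Lambda(t)}\int_0^t\lambda(s)x(s)ds,\qquad
\mbox{where }\ \Lambda(t)=\int_0^t\lambda(s)ds,$$
converge weakly to a solution. Their central hypothesis is a version, in terms
of the Fitzpatrick function, of a condition of Attouch and Czarnecki \cite{ac}.
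For $B=\nabla\Psi$ with $\min\Psi=0$ the latter reads
\begin{equation}\tag{$H$}
\int_0^{+\infty}\lambda(t)\beta(t)\left[\Psi^*\left(\frac p{\beta(t)}\right)
-\sigma_C\left(\frac p{\beta(t)}\right)\right]dt<+\infty\qquad\forall p\in\ran N_C.
\end{equation}
Its role is to make the error in the Lyapunov inequality for $\|x(t)-z\|^2$
integrable when $z$ is a solution. For $\Psi=\frac12d_C^2$ both versions mean
that $\lambda/\beta\in L^1$. In discrete time, with $\lambda\beta=1$, this is
the square summability of the steps in Passty's theorem \cite{passty}.

Conditions of this kind underlie the convergence theory of penalty methods from
\cite{ac,acp,cnp,acc} up to the recent work \cite{bcch}. The results known to us
that avoid them pay for it elsewhere. They require strong monotonicity or an
added Tikhonov term \cite{pqs}, control only the distance to the solution set
\cite{cabot}, or impose extra structure, such as a path of penalized minimizers
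of finite length \cite{att-com} or special data in finite dimension
\cite{bai-com,com-cou}. This leaves open which parameters actually yield
convergence. In particular, $(H)$ excludes the choice $\lambda(t)\sim t^{-1/2}$,
$\beta(t)\sim t^{1/2}$ for the quadratic penalty. Yet this choice is the one
that best balances the optimization error $1/\Lambda(t)$ against the
penalization error $1/\beta(t)$ when $\lambda\beta$ is bounded.

We answer the question for convex problems, nondecreasing $\beta$ and penalties
of the form $\phi\circ d_C$ or, more generally, $\phi\circ\psi$. Condition $(H)$
asks a certain function to lie in $L^1(\lambda(t)dt)$. We show that ergodic
convergence holds for all problems \emph{if and only if} this function lies in
weak $L^1(\lambda(t)dt)$ (Theorems \ref{main} and \ref{nec}). For the quadratic
penalty the criterion is
$$\limsup_{t\to+\infty}\ \frac1{\beta(t)}\int_0^t\lambda(s)ds<+\infty.$$
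Neither structural assumption can be dropped: for general monotone $A$, or for
general convex $\Psi$ of quadratic growth, $\lambda/\beta\in L^1$ is necessary
(Proposition \ref{structure}). In the last section we obtain the corresponding
criterion for Passty's algorithm. We also show that its multiplier estimates
converge in the mean for all problems exactly when the steps are \emph{not}
square summable (Theorem \ref{disc}). Thus the algorithm is a convergent
primal-dual method precisely in the range that we add to the classical one.

Outside $(H)$ the usual error term is not integrable, and a different Lyapunov
analysis is needed. We compare $x(t)$ with a point that slides along the segment
from an earlier point of the orbit to $z$. The earlier point is taken where a
suitably normalized value set its last record, so that only the increments of
the records have to be summed. Comparison with past iterates is familiar from
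last-iterate estimates for subgradient methods \cite{sz,zg}. Rescaling
inequalities like \eqref{homothety} below are used to prove rates for smoothing
methods, see \cite{tfc}.

Our notation follows \cite{book}. We write $d_C$, $P_C$, $\iota_C$, $\sigma_C$
and $N_C$ for the distance function, projection, indicator function, support
function and normal cone of a closed convex set $C$. The \emph{resolvent} of $A$
is $J_A=({\rm Id}+A)^{-1}$. For a proper, convex and lower semicontinuous
function $f$, its conjugate is $f^*$ and $\prox_f=J_{\partial f}$. For
$\phi:[0,+\infty)\to[0,+\infty)$ we put
$\phi^*(\tau)=\sup_{s\geq0}\{\tau s-\phi(s)\}$. Finally, $s^+=\max\{s,0\}$. We
use the Opial Lemma in the following form, which also holds for sequences (see
\cite{passty,ac,bc}).

\begin{lemma}\label{opial}
Let $S\subseteq\HH$ be nonempty, let $x:[0,+\infty)\to\HH$ be continuous and let
$\Lambda(t)\to+\infty$. Assume that $\|x(t)-z\|$ has a finite limit for every
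$z\in S$. If all weak sequential cluster points of $x$ (respectively, of
$\tilde x$) lie in $S$, then $x$ (respectively, $\tilde x$) converges weakly to
a point of $S$.
\end{lemma}

We study the following convex instance of \eqref{vi}.

\begin{problem}\label{pb}
Let $\phi:[0,+\infty)\to[0,+\infty)$ be convex with Lipschitz continuous
derivative, $\phi(0)=\phi'(0)=0$, $\phi(s)>0$ for $s>0$, and
\begin{equation}\label{doubling}
\limsup_{\tau\downarrow0}\phi^*(2\tau)/\phi^*(\tau)<+\infty.
\end{equation}
Let $\psi:\HH\to[0,+\infty)$ be convex and continuous, let $C=\{\psi=0\}$, and
suppose that $\Psi=\phi\circ\psi$ has a $(1/\mu)$-Lipschitz continuous gradient.
Let $f$ be proper, convex and lower semicontinuous, let $g$ be convex with
$(1/\eta)$-Lipschitz continuous gradient, and put $\Phi=f+g$. Suppose that there
are $z\in C\cap\dom f$ and $\kappa\geq1$ with
\begin{equation}\label{mult}
\Phi(x)+\kappa\psi(x)\geq\Phi(z)\qquad\forall x\in\HH.
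\end{equation}
The task is to solve \eqref{vi} for $A=\partial f$, $D=\nabla g$ and
$B=\nabla\Psi$.
\end{problem}

By \eqref{mult} and the subdifferential sum rule, the solution set is
$S=\argmin_C\Phi$. We normalize $\min_C\Phi=0$. For $\psi=d_C$, \eqref{mult}
only says that \eqref{vi} has a solution, since $p\in N_C(z)$ and
$-p\in\partial\Phi(z)$ give $\Phi+\|p\|d_C\geq\Phi(z)$. For $\psi(x)=d_K(Lx)$,
with $L$ bounded linear and $K$ closed convex, it holds whenever the constraint
$Lx\in K$ has a Lagrange multiplier. Maximality of $A+N_C$ is not assumed.
Condition \eqref{doubling} holds if $\phi(s)/s^\rho$ is nondecreasing near $0$
for some $\rho>1$. Examples are $s^\rho$ with $\rho\geq2$ and $e^{-1/s}$,
suitably continued away from $0$.

\section{The dynamical system and a weak-type hypothesis}\label{sec2}

Our standing assumption on the parameters is:
\begin{enumerate}
\item[(H1)] $\lambda,\beta:[0,+\infty)\to(0,+\infty)$ are continuous, $\beta$ is
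nondecreasing, $\beta(t)\to+\infty$, $\Lambda(t)\to+\infty$ and
$\limsup_{t\to+\infty}\lambda(t)\beta(t)<2\mu$.
\end{enumerate}
The right-hand side of \eqref{sys} is continuous in $t$ and Lipschitz continuous
in $x$, locally uniformly in $t$ (see \cite[Section 2]{bc}). Hence exactly one
$C^1$ trajectory on $[0,+\infty)$ passes through a given point at a given time.
For $c\geq0$ we put
$$\omega_c(t)=\beta(t)\phi^*\left(\frac c{\beta(t)}\right)
=\sup_{s\geq0}\{cs-\beta(t)\phi(s)\},\qquad\omega=\omega_1.$$
The hypothesis that replaces $(H)$ is
\begin{equation}\tag{$H_w$}
\limsup_{t\to+\infty}\omega(t)\Lambda(t)<+\infty.
\end{equation}

\begin{remark}
(a) If $\psi=d_C$ and $C\neq\HH$, then $\Psi^*=\sigma_C+\phi^*(\|\cdot\|)$. By
\eqref{doubling}, the integrals in $(H)$ converge at infinity if and only if
$\int^{+\infty}\lambda\omega<+\infty$. Since $\omega$ is nonincreasing, this
implies $(H_w)$, and $(H_w)$ says that $\omega$ belongs to weak
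$L^1(\lambda(t)dt)$ near infinity.

(b) Let $\phi(s)=s^\rho$ near $0$, $\lambda(t)=(1+t)^{-a}$ and
$\beta(t)=\mu(1+t)^a$, where $0<a\leq1$. Then $(H)$ requires $a>1-1/\rho$,
whereas $(H_w)$ holds for $a\geq1-1/\rho$.
\end{remark}

By (H1), $\lambda(t)\to0$. We fix $t_0\geq0$ and $\delta>0$ such that
$$\lambda(t)\leq1,\qquad
1-\frac{\lambda(t)}2\left(\frac1\eta+\frac{\beta(t)}\mu\right)\geq\delta,\qquad
\frac{2\kappa}{\beta(t)}<\sup\phi'\qquad\forall t\geq t_0.$$
For $0\leq c\leq2\kappa$ and $t\geq t_0$, the supremum defining $\omega_c(t)$ is
attained. In this range $\omega_c(t)$ is jointly continuous, convex and strictly
increasing in $c$, and nonincreasing in $t$ with limit $0$. By \eqref{doubling},
for each $c\in(0,2\kappa]$ the ratios $\omega_c/\omega$ and $\omega/\omega_c$
are bounded on $[t_0,+\infty)$.

Given a trajectory $x$, we define
$$y(t)=x(t)+\dot x(t),\qquad F_t=\Phi+\beta(t)\Psi,\qquad
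E(t)=F_t(y(t))+\frac\delta{\lambda(t)}\|y(t)-x(t)\|^2.$$
The function $E$ is finite and lower semicontinuous. From \eqref{mult} we get,
for $t\geq t_0$,
\begin{equation}\label{lower}
F_t\geq-\omega_\kappa(t),\qquad
\delta\|y(t)-x(t)\|^2\leq E(t)+\omega_\kappa(t),\qquad
\beta(t)\Psi\leq2F_t+\omega_{2\kappa}(t).
\end{equation}

\section{Convergence of the trajectories}\label{sec3}

The proof of convergence rests on three lemmas. The first one is the standard
estimate for a forward-backward step.

\begin{lemma}\label{evi}
In the setting of Problem \ref{pb}, let {\rm(H1)} hold. Then
\begin{equation}\label{evi-eq}
\langle\dot x(t),x(t)-w\rangle\leq\lambda(t)\big(F_t(w)-E(t)\big)
\qquad\forall t\geq t_0\ \ \forall w\in\HH.
\end{equation}
\end{lemma}

\begin{proof}
We omit the variable $t$ and put $G=g+\beta\Psi$ and $L=1/\eta+\beta/\mu$. Since
$-\dot x/\lambda-\nabla G(x)\in\partial f(y)$, we have
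$$f(y)\leq f(w)+\langle\dot x/\lambda+\nabla G(x),w-y\rangle.$$
The descent lemma and the convexity of $G$ give
$G(y)\leq G(w)+\langle\nabla G(x),y-w\rangle+\frac L2\|\dot x\|^2$. Adding, we
obtain
\begin{equation}\label{fb}
F_t(y)\leq F_t(w)+\frac1\lambda\langle\dot x,w-x\rangle
-\left(\frac1\lambda-\frac L2\right)\|\dot x\|^2,
\end{equation}
which implies \eqref{evi-eq}.
\end{proof}

The second lemma shows that a level $-\omega_c$, once reached, stays available
at all later times on a segment ending at a solution.

\begin{lemma}\label{slide}
In the setting of Problem \ref{pb}, let {\rm(H1)} hold. Take $z\in S$,
$\sigma\geq t_0$, $0<c\leq\kappa$ and $a\in\HH$ with
$F_\sigma(a)\leq-\omega_c(\sigma)$. Then there is a nonincreasing function
$\theta:[\sigma,+\infty)\to[0,1]$ such that for all $t\geq\sigma$
$$\theta(t)\leq\frac{\omega_{2\kappa}(t)}{\omega_c(\sigma)}\qquad\mbox{and}\qquad
F_t\big((1-\theta(t))z+\theta(t)a\big)\leq-\omega_c(t).$$
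\end{lemma}

\begin{proof}
By \eqref{mult}, $\kappa\psi(a)\geq-\Phi(a)\geq\omega_c(\sigma)>0$. By the
definition of $\omega_c$,
$$\Phi(a)\leq-\omega_c(\sigma)-\beta(\sigma)\phi(\psi(a))\leq-c\psi(a).$$
Let $s(t)$ be the smallest solution of $\phi'(s)=c/\beta(t)$. It is
nonincreasing in $t$ and satisfies $\omega_c(t)=cs(t)-\beta(t)\phi(s(t))$. In
particular,
$\kappa s(t)\leq\omega_{c+\kappa}(t)-\omega_c(t)\leq\omega_{2\kappa}(t)$. Thus
$\theta(t)=\min\{1,s(t)/\psi(a)\}$ satisfies the first inequality.

Put $w=(1-\theta(t))z+\theta(t)a$. If $s(t)\leq\psi(a)$, convexity gives
$\Phi(w)\leq-cs(t)$ and $\psi(w)\leq s(t)$, hence $F_t(w)\leq-\omega_c(t)$. If
$s(t)>\psi(a)$, then $w=a$ and
\begin{align*}
F_t(a)&\leq-\omega_c(\sigma)+(\beta(t)-\beta(\sigma))\phi(s(t))\\
&\leq-cs(t)+\beta(\sigma)\phi(s(t))+(\beta(t)-\beta(\sigma))\phi(s(t))
=-\omega_c(t).\qedhere
\end{align*}
\end{proof}

The third lemma takes the place of the usual quasi-Fej\'er argument. It concerns
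real functions only, and we need it in two cases:
\begin{itemize}
\item in the \emph{continuous case}, $\lambda$ and $\omega$ are continuous, $k$
is upper semicontinuous and $T=[t_0,+\infty)$;
\item in the \emph{discrete case}, $t_0=1$, the functions $\lambda,\omega,k$ are
constant on each interval $(n-1,n]$, $n\geq2$, and $T=\{1,2,\dots\}$.
\end{itemize}

\begin{lemma}\label{records}
Let $\lambda,\omega:[t_0,+\infty)\to(0,+\infty)$ and $k:[t_0,+\infty)\to\R$ be
as in one of these cases, let $M\geq1$, and let
$N:[t_0,+\infty)\to[0,+\infty)$ be locally absolutely continuous. Assume that
$\omega$ is nonincreasing with limit $0$, that
$\omega(t)\int_{t_0}^t\lambda\leq M$ for all $t$, and that
$0<k^*:=\sup k<+\infty$. Assume also that for every $\sigma\in T$ with
$k(\sigma)\geq k^*/2$ there are a nonincreasing function
$\theta_\sigma:[\sigma,+\infty)\to[0,1]$ and a locally absolutely continuous
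function $R_\sigma:[\sigma,+\infty)\to[0,+\infty)$ such that
\begin{enumerate}
\item[\rm(a)] $\theta_\sigma(t)\leq M\omega(t)/\omega(\sigma)$ for all
$t\geq\sigma$;
\item[\rm(b)] $R_\sigma(\sigma)\leq M\omega(\sigma)$, and $R_\sigma-2N$ is
bounded above;
\item[\rm(c)] $(1-\theta_\sigma)\dot N+\theta_\sigma\dot R_\sigma\leq
M\lambda\omega\,(k-k(\sigma))^+$ almost everywhere on $[\sigma,+\infty)$.
\end{enumerate}
Then $N(t)$ has a finite limit as $t\to+\infty$ in $T$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that, if $\sigma\leq a\leq b\leq t$ and
$\theta_\sigma\leq1/2$ on $(b,t]$, then
\begin{equation}\label{abel}
N(t)\leq\max_{[a,b]}N+2\theta_\sigma(a)R_\sigma(a)
+2M\int_a^t\lambda\omega\,(k-k(\sigma))^+.
\end{equation}
We may assume that $b<t$. Dividing (c) by
$\max\{\theta_\sigma,1-\theta_\sigma\}\geq1/2$ gives
$$\chi\dot N+\pi\dot R_\sigma\leq2M\lambda\omega\,(k-k(\sigma))^+.$$
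Here $\chi$ is nondecreasing, takes values in $[0,1]$ and equals $1$ on $(b,t]$,
while $\pi$ is nonincreasing and $0\leq\pi\leq2\theta_\sigma$. For $0<r<1$, the
set $\{\chi>r\}\cap[a,t]$ is an interval with right endpoint $t$ and left
endpoint $a_r\in[a,b]$. By Fubini's theorem,
$$\int_a^t\chi\dot N=\int_0^1\big(N(t)-N(a_r)\big)dr\geq N(t)-\max_{[a,b]}N.$$
Likewise, $\{\pi>r\}\cap[a,t]$ is an interval with left endpoint $a$ for
$r<\pi(a)$ and is empty otherwise. As $R_\sigma\geq0$, this gives
$\int_a^t\pi\dot R_\sigma\geq-\pi(a)R_\sigma(a)$, and \eqref{abel} follows.

\emph{Step 2.} Fix $0<\varepsilon\leq k^*/2$ and $\sigma_0\in T$ with
$k(\sigma_0)\geq k^*-\varepsilon$. Take $s\in T$, $s\geq\sigma_0$, so large that
$\theta_{\sigma_0}(s)\leq1/2$. Put $Q=2M$, $I_{-2}=I_{-1}=\emptyset$ and
$$I_j=\{t\geq s:\omega(t)\geq Q^{-j}\omega(s)\}\quad(j\geq0),\qquad
k_j=\max_{I_j\cup\{\sigma_0\}}k\quad(j\geq-2).$$
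For $j\geq0$ the sets $I_j$ are compact intervals which increase to
$[s,+\infty)$. Each record $k_j$ is attained at a point of $T$, and the sequence
$(k_j)$ is nondecreasing with values in $[k^*-\varepsilon,k^*]$.

On $I_j\setminus I_{j-2}$ we have
$\omega\leq Q^{2-j}\omega(s)\leq Q^2\omega(\max I_j)$. Hence the integral of
$\lambda\omega$ over this set is at most $Q^2M$. Since $k\leq k_{j-2}$ on
$I_{j-2}$, it follows that
\begin{equation}\label{cost}
2M\int_{I_j}\lambda\omega\,(k-k_{j-2})^+\leq Q^4(k_j-k_{j-2})\qquad\forall j\geq0.
\end{equation}

\emph{Step 3.} We prove by induction on $j\geq0$ that $N\leq b_j$ on $I_j$,
where
$$b_j=N(s)+2\theta_{\sigma_0}(s)R_{\sigma_0}(s)
+Q^4\sum_{l=0}^j\big(k_l-k_{l-2}+Q^{-l}\omega(s)\big).$$
It suffices to consider $t\in I_j\setminus I_{j-1}$. If $k_{j-2}=k(\sigma_0)$,
as is the case for $j\leq1$, we apply \eqref{abel} with $\sigma=\sigma_0$ and
$a=b=s$, and then \eqref{cost}.

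Otherwise $k_{j-2}=k(\sigma)$ for some $\sigma\in T\cap(I_i\setminus I_{i-1})$
with $0\leq i\leq j-2$. Put $a=\sigma$ and $b=\max I_{i+1}<t$. By (a),
$\theta_\sigma\leq M/Q=1/2$ on $(b,t]$. By (b),
$2R_\sigma(\sigma)\leq Q\omega(\sigma)\leq Q^{2-i}\omega(s)$. So \eqref{abel},
\eqref{cost} and the induction hypothesis yield
$$N(t)\leq b_{i+1}+Q^4Q^{-(i+2)}\omega(s)+Q^4(k_j-k_{j-2})\leq b_j.$$

\emph{Step 4.} Since $\sum_l(k_l-k_{l-2})\leq2\varepsilon$, we have shown that
$$\sup_{t\geq s}N(t)\leq N(s)+2\theta_{\sigma_0}(s)R_{\sigma_0}(s)
+2Q^4\big(\varepsilon+\omega(s)\big).$$
Thus $N$ is bounded, and so is $R_{\sigma_0}$ by (b). Moreover,
$\theta_{\sigma_0}(s)\to0$ by (a). Letting $s\to+\infty$ in $T$, we obtain
$\limsup_{t\to+\infty}N(t)\leq\liminf_{T\ni s\to+\infty}N(s)+2Q^4\varepsilon$,
where $\varepsilon$ is arbitrarily small.
\end{proof}

We can now prove the main convergence statement.

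\begin{theorem}\label{main}
In the setting of Problem \ref{pb}, let {\rm(H1)} and $(H_w)$ hold and let $x$
be a trajectory of \eqref{sys}. Then:
\begin{enumerate}
\item[\rm(i)] $\|x(t)-z\|$ has a finite limit for every $z\in S$;
\item[\rm(ii)] $\tilde x(t)$ converges weakly to a point of $S$;
\item[\rm(iii)] $x(t)$ itself converges weakly to a point of $S$ if
$\dim\HH<+\infty$, or if there is $K>0$ such that
\begin{equation}\label{growth}
\beta(t)\leq K\beta(s)\quad\mbox{whenever}\quad0\leq\Lambda(t)-\Lambda(s)\leq1.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{lower}, for each $t\geq t_0$ there is a unique
$k(t)\in[0,\kappa]$ with
$$\omega_{k(t)}(t)=(-E(t))^+.$$
The function $k$ is upper semicontinuous, because $E$ is lower semicontinuous.
Let $N(t)=\|x(t)-z\|^2$ and $k^*=\sup k$. If $k^*=0$, then $E\geq0$, and
\eqref{evi-eq} with $w=z$ shows that $N$ is nonincreasing on $[t_0,+\infty)$.

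Assume that $k^*>0$ and take $\sigma\geq t_0$ with $c:=k(\sigma)\geq k^*/2$. The
point $a=y(\sigma)$ satisfies $F_\sigma(a)\leq E(\sigma)=-\omega_c(\sigma)$. Let
$\theta_\sigma$ be given by Lemma \ref{slide} and put
$R_\sigma(t)=\|x(t)-a\|^2$. Using \eqref{lower} and $E(\sigma)<0$, we have
$$\theta_\sigma(t)\leq\frac{\omega_{2\kappa}(t)}{\omega_{k^*/2}(\sigma)},\qquad
R_\sigma(\sigma)\leq\frac{\omega_\kappa(\sigma)}\delta,\qquad
R_\sigma\leq2N+2\|a-z\|^2.$$
For $t\geq\sigma$, inequality \eqref{evi-eq} with
$w=(1-\theta_\sigma(t))z+\theta_\sigma(t)a$ gives
$$(1-\theta_\sigma(t))\dot N(t)+\theta_\sigma(t)\dot R_\sigma(t)
\leq2\lambda(t)\big(\omega_{k(t)}(t)-\omega_c(t)\big)
\leq\frac2\kappa\lambda(t)\omega_{2\kappa}(t)\,(k(t)-c)^+.$$
The last step holds because, by convexity, the slopes of $r\mapsto\omega_r(t)$
on $[0,\kappa]$ lie between $0$ and $\omega_{2\kappa}(t)/\kappa$. The functions
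$\omega_{k^*/2}$, $\omega_\kappa$ and $\omega_{2\kappa}$ are comparable to
$\omega$. In view of $(H_w)$, all hypotheses of Lemma \ref{records} hold with a
constant $M$ independent of $\sigma$.

(ii) Fix $t_1\geq t_0$. Integrating \eqref{evi-eq} with $w=z$ gives
\begin{equation}\label{intE}
\int_{t_1}^t\lambda E\leq\frac12\big(N(t_1)-N(t)\big)\qquad\forall t\geq t_1.
\end{equation}
By \eqref{lower}, $\int_{t_1}^t\lambda\|y-x\|^2=o(\Lambda(t))$. As $x$ is
bounded, the $\lambda$-weighted mean $\tilde y(t)$ of $y$ over $[t_1,t]$
therefore satisfies $\tilde y(t)-\tilde x(t)\to0$. Since $F_{t_1}(y(r))\leq E(r)$
for $r\geq t_1$, Jensen's inequality and \eqref{intE} yield
$\limsup_{t\to+\infty}F_{t_1}(\tilde y(t))\leq0$. Consequently, every weak
sequential cluster point $\bar x$ of $\tilde x$ satisfies
$F_{t_1}(\bar x)\leq0$ for all $t_1\geq t_0$. As $\beta(t_1)\to+\infty$, this
means that $\bar x\in S$, and Lemma \ref{opial} applies.

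(iii) For large $t$, let $s$ be defined by $\Lambda(t)-\Lambda(s)=1$, let
$\sigma$ minimize $E$ on $[s,t]$, and put $a_t=y(\sigma)$. By \eqref{lower} and
\eqref{intE},
$$-\omega_\kappa(\sigma)\leq E(\sigma)\leq\tfrac12\big(N(s)-N(t)\big).$$
Hence $E(\sigma)\to0$ and $a_t-x(\sigma)\to0$ as $t\to+\infty$. The family
$(a_t)$ is bounded and, as in (ii), its weak sequential cluster points lie in
$S$. If $\dim\HH<+\infty$, then $x$ has a strong cluster point in $S$, and it
converges to this point by (i).

Assume now \eqref{growth}. For $r\in[\sigma,t]$, \eqref{lower} gives
$$F_r(a_t)-E(r)\leq E(\sigma)+K\big(2E(\sigma)+\omega_{2\kappa}(\sigma)\big)
+\omega_\kappa(\sigma),$$
and the right-hand side tends to $0$. Integrating \eqref{evi-eq} with $w=a_t$
over $[\sigma,t]$, we get $x(t)-a_t\to0$. So the weak sequential cluster points
of $x$ lie in $S$, and Lemma \ref{opial} applies.
\end{proof}

\begin{remark}
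(a) Condition \eqref{growth} holds if $\beta$ is of class $C^1$ and
$\dot\beta/(\lambda\beta)$ is bounded. This is the growth restriction of
\cite{ac}, written in the time scale $\Lambda$. In particular, for
$\Psi=\frac12d_C^2$, $\lambda(t)=(1+t)^{-1/2}$ and $\beta(t)=(1+t)^{1/2}$, every
trajectory converges weakly to a solution.

(b) The proof uses the dynamics only through \eqref{evi-eq}. A locally
absolutely continuous solution of the system
$\dot x+\partial\Phi(x)+\beta\partial\Psi(x)\ni0$ of \cite{ac} satisfies this
inequality almost everywhere, with $\lambda=1$ and $y=x$. Hence Theorem
\ref{main} holds for it if $\omega(t)=O(1/t)$. For the quadratic penalty this
replaces $1/\beta\in L^1$ by $\liminf_{t\to+\infty}\beta(t)/t>0$.
\end{remark}

\section{Necessity of the hypotheses}\label{sec4}

We show that $(H_w)$ is necessary, for every $\phi$ and for all parameters
satisfying (H1). Points of $\R^2$ are written $x=(u,v)$ and $y=(U,V)$.

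\begin{theorem}\label{nec}
Fix $\phi$ as in Problem \ref{pb}, $\mu>0$ and functions $\lambda,\beta$
satisfying {\rm(H1)}. The following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] $(H_w)$ holds;
\item[\rm(ii)] for every instance of Problem \ref{pb} and every $x_0$,
$\tilde x(t)$ converges weakly to a solution;
\item[\rm(iii)] for every finite-dimensional instance and every $x_0$, $x(t)$
converges to a solution;
\item[\rm(iv)] for every instance in $\R^2$ with compact solution set and every
$x_0$, $\tilde x(t)$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{main}, (i) implies (ii) and (iii), and each of these implies
(iv). Assume that (i) fails. Choose $0<\gamma\leq1$ so small that the derivative
of $P(v)=\phi(\gamma|v|)$ has Lipschitz constant at most
$\min\{1/\mu,1/\sup(\lambda\beta)\}$. Let $\psi(u,v)=\gamma|v|$ and $g=0$. In
this proof, $t_0$ is a time after which $\lambda\leq1$, $\omega\leq1$ and
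$1/\beta<\sup\phi'$. For times $t_0<t_1<t_2<\dots$ to be chosen, put
$\rho_j=\omega(t_j)/4$ and
$$f(u,v)=-2v+\sum_{j\geq1}2^{-j}\Big(v-\rho_j\big(2+(-1)^ju\big)\Big)^+.$$
This is an instance of Problem \ref{pb}, with $\kappa=2/\gamma$ and
$S=[-2,2]\times\{0\}$. Consider the trajectory with $x(t_0)=(0,1)$. It satisfies
$$\dot u=-\lambda\xi_1,\qquad\dot v=-\lambda\big(\xi_2+\beta P'(v)\big),\qquad
\xi\in\partial f(U,V)\subseteq[-\tfrac14,\tfrac14]\times[-2,-1].$$

We first bound $V$ from below. A maximizer $s$ in the definition of $\omega$
satisfies $\beta\phi'(s)=1$ and $\omega\leq s$, so $\beta P'(\omega)\leq1$. Thus
$\dot v\geq0$ whenever $v\leq\omega$. As $\omega$ is nonincreasing, $v\geq\omega$
on $[t_0,+\infty)$. The map ${\rm Id}-\lambda\beta P'$ is nondecreasing, hence
\begin{equation}\label{Vlow}
V=v-\lambda\beta P'(v)-\lambda\xi_2\geq\omega-\lambda\beta P'(\omega)+\lambda
\geq\omega.
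\end{equation}
Next, let $\rho>0$. We have $v\leq1+2\Lambda$ and $V\leq v+2\lambda$. Once
$\beta P'(\rho/4)\geq3$, we also have $\dot v\leq-\lambda$ whenever
$v\geq\rho/4$. Therefore $V<\rho/2$ after a time $\tau(\rho)$ which does not
depend on the choice of $(t_j)_{j\geq1}$.

Suppose that $t_{j-1}$ has been chosen. Put
$\tau_j=\max\{t_{j-1}+1,\tau(\rho_{j-1})\}$ and $K_j=\Lambda(\tau_j)$, so that
$|u|\leq K_j$ on $[t_0,\tau_j]$. Let $j$ be even, and consider a time in
$(\tau_j,t_j]$ at which $u\leq1$. Then $U\leq5/4$, and the terms of the series
behave as follows near $(U,V)$:
\begin{itemize}
\item the terms of odd index $i<j$ vanish, since $V<\rho_i/2$;
\item the term of index $j$ has slope $-2^{-j}\rho_j$ in the first variable,
since $V\geq4\rho_j$ by \eqref{Vlow};
\item the other terms of even index are nonincreasing in the first variable;
\item the terms of odd index $i>j$ have total slope at most
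$\frac232^{-j}\rho_j$ in the first variable.
\end{itemize}
Hence $\dot u\geq\frac132^{-j}\rho_j\lambda$ at such a time. It follows that
$u\geq-K_j$ on $[t_0,t_j]$, and that the integral of $\lambda$ over
$\{u<1\}\cap[t_0,t_j]$ is at most $K_j+3\cdot2^j(1+K_j)/\rho_j$. Consequently,
$$\int_{t_0}^{t_j}\lambda u\geq\Lambda(t_j)-\Lambda(t_0)
-(1+K_j)\left(K_j+\frac{12\cdot2^j(1+K_j)}{\omega(t_j)}\right).$$
The number $K_j$ is already fixed and $(H_w)$ fails, so we can choose
$t_j>\tau_j$ for which the right-hand side is at least $\Lambda(t_j)/2$. For odd
$j$ the same argument applies to $-u$. The first coordinate of $\tilde x(t_j)$
is then at least $1/2-o(1)$ for even $j$ and at most $-1/2+o(1)$ for odd $j$, so
(iv) fails.
\end{proof}

The next result explains the form of Problem \ref{pb}.

\begin{proposition}\label{structure}
Let {\rm(H1)} hold, with $\sup(\lambda\beta)<1$ and $\lambda/\beta\notin L^1$.
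For each of the following types there is a solvable problem \eqref{vi} in
$\R^2$, with $A+N_C$ maximally monotone, for which \eqref{sys} has a trajectory
with $u(t)\to+\infty$:
\begin{enumerate}
\item[\rm(i)] $A=0$, $D$ is constant and $B=\nabla\Psi$, where $\Psi$ is convex
and $\frac12d_C^2\leq\Psi\leq d_C^2$;
\item[\rm(ii)] $A$ is maximally monotone, $D=0$ and $B={\rm Id}-P_C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\omega=1/(2\beta)$.

(i) Let $C=[1,+\infty)\times\{0\}$, $e=(1,0)$ and $D=(0,-1)$, let $\mathbb B$ be
the closed unit disc, and let
$\Psi=\frac12(d_C^2+\|\cdot-e\|^2-d_{\mathbb B}^2)$. Then
$\nabla\Psi={\rm Id}-P_C+P_{\mathbb B}-e$. The function $\Psi-\frac12d_C^2$ is
convex with nonexpansive gradient, and both it and its gradient vanish on $C$.
This gives the stated bounds. Every point of $C$ is a solution. For $u\geq1$ the
system reads
$$\dot u=\lambda\beta\left(1-\frac u{\|x\|}\right)
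\geq\frac{\lambda\beta v^2}{2\|x\|^2},\qquad
\dot v=\lambda\left(1-\beta v-\frac{\beta v}{\|x\|}\right).$$
Starting from $(1,1/\beta(0))$, the function $u$ is nondecreasing and
$\omega\leq v\leq1/\beta(0)$. If $u$ were bounded, $\dot u$ would dominate a
positive multiple of $\lambda/\beta\notin L^1$, a contradiction.

(ii) Choose $\rho_j>0$ with $\int_0^{+\infty}\lambda(\omega-\rho_j)^+\geq2^j$,
and put
$$\ell(v)=\sum_{j\geq1}2^{-j}\int_0^v\min\{1,s^+/\rho_j\}ds.$$
Then $\ell$ is convex and of class $C^1$, it vanishes on $(-\infty,0]$, and
$\int_0^{+\infty}\lambda\,\ell(\omega)=+\infty$. Let $C=\R\times\{0\}$ and
$$A(u,v)=\big(-\ell(v),u\ell'(v)-2\big)+N_{[0,+\infty)\times\R}(u,v).$$
This is the maximally monotone operator of the Lagrangian $-2v+u\ell(v)$,
$u\geq0$. The set $C$ meets the interior of $\dom A$, and each point $(u,0)$
with $u\geq0$ is a solution. Starting from $(1,1)$, we have
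$$U=u+\lambda\ell(V),\qquad V=(1-\lambda\beta)v+\lambda\big(2-U\ell'(V)\big).$$
Thus $u$ is nondecreasing. Also, $v>0$ implies $V>0$, that is $\dot v>-v$, so
$v$ stays positive.

Suppose that $u$ is bounded. For large $t$, the inequality $V<\omega$ implies
$U\ell'(V)\leq1$ and hence $V\geq(1-\lambda\beta)v+\lambda$. Therefore
$V\geq\min\{v,\omega\}$ for all large $t$, and then $\dot v\geq0$ whenever
$v\leq\omega$. As $v>0$ and $\omega\downarrow0$, eventually $v\geq\omega$ and
$V\geq\omega$. This gives $\dot u\geq\lambda\ell(\omega)$, a contradiction.
\end{proof}

\section{Convergence of Passty's algorithm and of its multipliers}\label{sec5}

For $A=\partial f$, $D=0$, $B={\rm Id}-P_C$ and $\lambda\beta=1$, the explicit
discretization of \eqref{sys} with unit time step is the case $h=\iota_C$ of
Passty's algorithm
\begin{equation}\label{alg}
x_n=\prox_{\lambda_nf}\big(\prox_{\lambda_nh}x_{n-1}\big)\qquad\forall n\geq1.
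\end{equation}
We treat arbitrary proper, convex and lower semicontinuous functions $f,h$ with
$\zer(\partial f+\partial h)\neq\emptyset$, and call such a pair
\emph{solvable}. Put $S=\argmin(f+h)$ and normalize $\min(f+h)=0$. The dual
function $d(q)=f^*(-q)+h^*(q)$ has minimum $0$, and its minimizers are the
\emph{multipliers}. Each multiplier $p$ satisfies $-p\in\partial f(z)$ and
$p\in\partial h(z)$ for all $z\in S$. Let $\bar p$ be the multiplier of least
norm, and put
$$\tilde x_n=\frac{\sum_{i=1}^n\lambda_ix_i}{\sum_{i=1}^n\lambda_i},\qquad
q_n=\frac{x_n-\prox_{\lambda_nh}x_n}{\lambda_n}.$$

\begin{theorem}\label{disc}
Let $(\lambda_n)$ be positive and nonincreasing, with $\lambda_n\to0$ and
$\sum_n\lambda_n=+\infty$.
\begin{enumerate}
\item[\rm(i)] If $\sup_n\sqrt n\lambda_n<+\infty$, then, for every solvable pair
and every $x_0$, $(\tilde x_n)$ converges weakly to a point of $S$. In finite
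dimension $(x_n)$ converges as well. If $\sup_n\sqrt n\lambda_n=+\infty$, there
are a solvable pair in $\R^2$ and a point $x_0$ with
$\|\tilde x_n\|\to+\infty$.
\item[\rm(ii)] If $\sum_n\lambda_n^2=+\infty$, then, for every solvable pair and
every $x_0$,
$$\frac{\sum_{i=1}^n\lambda_i^2\|q_i-\bar p\|^2}{\sum_{i=1}^n\lambda_i^2}\to0.$$
If $\sum_n\lambda_n^2<+\infty$, there are a solvable pair in $\ell^2$ and a
point $x_0$ with $\|q_n\|\to+\infty$.
\item[\rm(iii)] If $\lambda_n=c/\sqrt n$ with $c>0$, then, for every solvable
pair and every $x_0$, $(x_n)$ converges weakly to a point of $S$, $(q_n)$
converges strongly to $\bar p$, and
$$\sqrt n\,\Big(f(x_n)+h(\prox_{\lambda_nh}x_n)-\min(f+h)\Big)\to-c\|\bar p\|^2.$$
\end{enumerate}
\end{theorem}

\begin{proof}
For $r>0$ let $h_r(x)=\min_b\{h(b)+\|x-b\|^2/(2r)\}$ and $G_r=f+h_r$. Then $G_r$
increases to $f+h$ as $r\downarrow0$, and $\nabla h_r=({\rm Id}-\prox_{rh})/r$
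is $(1/r)$-Lipschitz continuous. Thus \eqref{alg} is a forward-backward step for
$G_{\lambda_n}$, and the computation leading to \eqref{fb} gives
\begin{equation}\label{devi}
\|x_n-w\|^2-\|x_{n-1}-w\|^2\leq
2\lambda_n\big(G_{\lambda_n}(w)-G_{\lambda_n}(x_n)\big)\qquad\forall w\in\HH.
\end{equation}
Fix $z\in S$. The subgradient inequalities at $z$ yield
$f(x_n)+h(x_n-\lambda_nq_n)\geq-\lambda_n\langle\bar p,q_n\rangle$, whence
\begin{equation}\label{en}
e_n:=\frac{G_{\lambda_n}(x_n)}{\lambda_n}+\frac12\|\bar p\|^2
\geq\frac12\|q_n-\bar p\|^2.
\end{equation}
For $0<\theta\leq1$, the choice $b=(1-\theta)z+\theta\prox_{rh}a$ in the
definition of $h_{\theta r}$ shows, by convexity, that
\begin{equation}\label{homothety}
G_{\theta r}\big((1-\theta)z+\theta a\big)\leq\theta G_r(a)\qquad\forall a\in\HH.
\end{equation}
Given $a\in\dom f$ and $r>0$, put $N_n=\|x_n-z\|^2$, $R_n=\|x_n-a\|^2$ and
$\theta_n=\lambda_n/r$. Whenever $\theta_n\leq1$, inequalities \eqref{devi} and
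\eqref{homothety} give
\begin{equation}\label{dkey}
(1-\theta_n)(N_n-N_{n-1})+\theta_n(R_n-R_{n-1})\leq
2\lambda_n^2\left(\frac{G_r(a)}r-\frac{G_{\lambda_n}(x_n)}{\lambda_n}\right).
\end{equation}

(i) Let $\sup_n\sqrt n\lambda_n<+\infty$, so that
$\lambda_n\sum_{i\leq n}\lambda_i$ is bounded. By \eqref{en}, the numbers
$k(n)=-G_{\lambda_n}(x_n)/\lambda_n$ are bounded above. If they are all
nonpositive, then $(N_n)$ is nonincreasing by \eqref{devi}. Otherwise we apply
the discrete case of Lemma \ref{records}, with $\lambda=\omega=\lambda_n$ and
$k=k(n)$ on $(n-1,n]$. For an integer $\sigma$ we take $a=x_\sigma$,
$r=\lambda_\sigma$ and $\theta_\sigma=\omega/\lambda_\sigma$. We let $N$ and
$R_\sigma$ be the piecewise affine interpolants of $(N_n)$ and $(R_n)$. Then
$R_\sigma(\sigma)=0$, conditions (a) and (b) hold, and (c) follows from
\eqref{dkey}. In both cases $(N_n)$ converges.

For $n>m$, \eqref{devi} with $w=z$ gives
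$$\sum_{i=m+1}^n\lambda_iG_{\lambda_m}(x_i)\leq
\sum_{i=m+1}^n\lambda_iG_{\lambda_i}(x_i)\leq\frac12N_m.$$
By Jensen's inequality, every weak cluster point $\bar x$ of $(\tilde x_n)$
satisfies $G_{\lambda_m}(\bar x)\leq0$ for all $m$, that is $\bar x\in S$. So
Lemma \ref{opial} applies. The same estimate shows that
$\liminf_nG_{\lambda_n}(x_n)\leq0$. In finite dimension $(x_n)$ therefore has a
cluster point in $S$, and it converges to it.

If $\sup_n\sqrt n\lambda_n=+\infty$, choose $n_j$ with
$n_j\lambda_{n_j}^2\geq j^22^j$, and take $x_0=0$,
$$h=\iota_{\R\times\{0\}},\qquad
f(u,v)=-2v+\sum_{j\geq1}2^{-j}\big(v-\lambda_{n_j}u/j\big)^+.$$
This pair is solvable, because $f$ is continuous and $0$ minimizes $f+h$. We
have $(u_n,v_n)=(u_{n-1},0)-\lambda_n\xi$ with
$\xi\in\partial f(u_n,v_n)\subseteq(-\infty,0]\times[-2,-1]$. Thus $(u_n)$ is
nondecreasing and $v_n\geq\lambda_n$. If $u_{n_j}<j$, the term of index $j$ is
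positive at $x_n$ for $1\leq n\leq n_j$. Then
$u_{n_j}\geq n_j\lambda_{n_j}^22^{-j}/j\geq j$, a contradiction. Hence
$u_n\to+\infty$.

(ii) Let $p_r$ minimize $d+\frac r2\|\cdot\|^2$. As $h_r$ is continuous, Fenchel
duality gives $\inf G_r=-d(p_r)-\frac r2\|p_r\|^2\leq-\frac r2\|p_r\|^2$. The
Tikhonov approximations $p_r$ converge strongly, as $r\downarrow0$, to the
minimizer $\bar p$ of $d$ of least norm (see \cite{book}). So for every
$\varepsilon>0$ there are $r$ and $a$ with
$G_r(a)/r\leq\varepsilon-\frac12\|\bar p\|^2$. For these, the right-hand side of
\eqref{dkey} is at most $2\lambda_n^2(\varepsilon-e_n)$.

Let $\theta_m\leq1/2$. We divide \eqref{dkey} by $1-\theta_n$ and sum by parts,
using that $R_n\geq0$ and that $\theta_n/(1-\theta_n)$ is nonincreasing. This
yields
\begin{equation}\label{mean}
2\sum_{i=m+1}^n\lambda_i^2(e_i-2\varepsilon)\leq N_m-N_n+2\theta_mR_m
\qquad\forall n>m.
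\end{equation}
Together with \eqref{en}, this proves the first assertion.

Let now $\sum_n\lambda_n^2<+\infty$ and put
$\Delta_j=\lambda_j^2-\lambda_{j+1}^2$. Since
$\sum_jj\Delta_j=\sum_n\lambda_n^2$, there are positive numbers
$M_j\uparrow+\infty$ with $\sum_jjM_j\Delta_j<+\infty$. In the $j$-th of
countably many orthogonal planes take two lines through $0$ at an angle
$\alpha_j$ with $\sin^2\alpha_j=1/(4j)$. Let $X$ and $Y$ be the closed spans of
the first and of the second lines, and let $f=\iota_X$ and $h=\iota_Y$. Let
$x_0\in X$ have coordinates $(jM_j\Delta_j)^{1/2}$. Each step multiplies the
$j$-th coordinate by $\cos^2\alpha_j$. By Bernoulli's inequality,
$$\lambda_n^2\|q_n\|^2=d_Y^2(x_n)
=\sum_{j\geq1}\frac{M_j\Delta_j}4\left(1-\frac1{4j}\right)^{2n}
\geq\frac18\sum_{j\geq n}M_j\Delta_j\geq\frac18M_n\lambda_n^2.$$

(iii) By the proof of (i), $(N_n)$ converges for every $z\in S$, and $(R_n)$ is
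bounded. Fix $0<\alpha<1$ and take $m=\lfloor\alpha n\rfloor$ in \eqref{mean}.
The right-hand side tends to $0$, while
$\sum_{i=m+1}^n\lambda_i^2\to c^2\ln(1/\alpha)$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{window}
\min_{\alpha n<i\leq n}e_i\to0.
\end{equation}
For $n\geq2$ put $\tau_n=\lambda_{n-1}/\lambda_n\in[1,1+1/n]$. Inequality
\eqref{devi} with $w=x_{n-1}$, followed by the choice
$b=\prox_{\lambda_{n-1}h}x_{n-1}$ in the definition of $h_{\lambda_n}$, gives
$$G_{\lambda_n}(x_n)\leq G_{\lambda_n}(x_{n-1})\leq
G_{\lambda_{n-1}}(x_{n-1})+\tfrac12(\tau_n-1)\lambda_{n-1}\|q_{n-1}\|^2.$$
Hence $e_n\leq\tau_ne_{n-1}+\frac12\tau_n(\tau_n-1)\|q_{n-1}\|^2$. By
\eqref{en}, $\frac12\|q_{n-1}\|^2\leq2e_{n-1}+\|\bar p\|^2$. So there is $K>0$
with $1+e_n\leq(1+K/n)(1+e_{n-1})$, and therefore
$1+e_n\leq(n/i)^K(1+e_i)$ for $1\leq i\leq n$. With \eqref{window} we get
$\limsup_n(1+e_n)\leq\alpha^{-K}$. Letting $\alpha\uparrow1$ shows that
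$e_n\to0$.

By \eqref{en}, $q_n\to\bar p$. Moreover, $G_{\lambda_n}(x_n)\to0$, so the weak
cluster points of $(x_n)$ lie in $S$, and Lemma \ref{opial} gives weak
convergence. The last assertion follows from
$$f(x_n)+h(\prox_{\lambda_nh}x_n)
=\lambda_n\Big(e_n-\tfrac12\|\bar p\|^2-\tfrac12\|q_n\|^2\Big),$$
since $e_n\to0$ and $q_n\to\bar p$.
\end{proof}

\begin{remark}
(a) Take for $f$ the indicator function of the diagonal of $\HH^m$ and for $h$ a
separable sum. Then Theorem \ref{disc} applies to the parallel scheme
$x_n=\frac1m\sum_{i=1}^m\prox_{\lambda_nh_i}x_{n-1}$ for any number of
functions, provided that $\zer(\sum_i\partial h_i)\neq\emptyset$.

(b) The monotonicity of $\beta$, respectively of $(\lambda_n)$, is used in an
essential way in Lemma \ref{records}. We do not know the exact criterion without
it, nor the exact criterion for cyclic compositions of three or more proximal
maps.
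\end{remark}

\end{document}
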